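# Robust Misspecified Models in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the misspecified models that survive Bayes-factor comparisons when several players learn at once and choose actions from intervals. Each player sees only her own action and a normally distributed outcome. Her model is linear in one unknown parameter with a normal prior, and she acts on her estimate. Under regularity conditions, a profile of models is robust for some priors if and only if it has a self-confirming equilibrium with *consistent conjectures*. This means that each player's perceived marginal effect equals the regression slope generated by the vanishing fluctuations of all players' estimates. A Lyapunov equation gives these slopes from primitives. Interior Nash equilibria generically fail the condition. In symmetric linear price competition with independent shocks, the only robust linear models yield Cournot prices. With a public signal, moderate responses to estimates, and sign and convexity conditions, every consistent equilibrium is Pareto efficient.

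## 1 Introduction

A wrong model can last because the behavior it recommends never produces the data that would contradict it. Ba (2025) makes this precise for an agent who compares models by their Bayes factor and switches when the evidence is strong enough. With finitely many actions and parameters, a model can withstand every competitor exactly when it has a suitably stable self-confirming equilibrium (SCE). It may be arbitrarily wrong about the actions the agent stops taking. Ba studies a single agent and leaves continuous actions open, observing that the answer should depend on how fast actions converge.

Many applications have both several agents and continuous actions: firms set prices, and partners choose effort. In such games self-confirmation predicts very little. In the class considered in Proposition 2, every interior action profile is an SCE of some models. Does competition among models select among these outcomes, and does it select Nash equilibrium?

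We answer both questions for games with scalar actions and normal noise. Players observe only their own actions and outcomes, and each model is linear in one unknown parameter. Near an equilibrium, a player's estimate moves by about $t^{-1/2}$ in period $t$, and so does her action. The squares of these movements add up to a multiple of $\log t$, so they eventually decide every comparison between two slopes. But players' estimates move together, because each player's action enters the others' data. The slope that the evidence favors therefore includes the typical accompanying movement of everybody else.

Theorem 1 turns this observation into a characterization. Under regularity conditions, a profile of models is robust for some priors if and only if it has an SCE at which the matrix equation
$$R\Sigma+\Sigma R^\top-\Sigma+\Gamma=0$$
is solved by a correlation matrix $\Sigma$. Here $\Gamma$ is the correlation matrix of the shocks, and $R$ records how each player's estimate feeds into the others' data. We say that such an equilibrium has consistent conjectures.

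Convergence is not assumed. Theorem 2 shows that it is forced on any players who keep their models against two simple competitors, which can be written down without knowing the game. Theorem 3 gives the exact power of $t$ at which one model gains on another near a stable equilibrium. Table 1 summarizes the implications.

| Environment | What robustness selects |
|---|---|
| One agent, finitely many actions (Ba, 2025) | any p-absorbing SCE |
| Several players, intervals of actions | an SCE with consistent conjectures, generically not Nash |
| Symmetric linear price competition, independent shocks | Cournot prices |
| Public signal, conditions of Proposition 3 | a Pareto-efficient outcome |

*Table 1: Robust outcomes.*

Players in these games use no punishments, do not communicate, and choose models only for their fit. Even so, knowing the true effect of one's own action is generically not robust. The results identify the profiles that can last. They do not show that players who start elsewhere will find one.

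Section 2 gives an example, Section 3 the framework, Section 4 the main results and Section 5 two applications. Proofs are in the appendices.

**Related Literature.** The switching rule, the notions of persistence and robustness, and the idea of refuting a model by a small perturbation come from Ba (2025). Jin (2026) allows a continuum of parameters with finitely many actions, and shows that switching favors smaller learning coefficients. Our models all have one regular parameter, so that consideration does not separate them. Kaji, Kandori and Yamamoto (2026) study one agent with continuous actions who estimates an intercept and a slope inside a single model, and show that she generally fails to learn the slope. Fudenberg and Lanzani (2023) and He and Libgober (2025) select misspecifications by their payoffs. Bray and Savin (1986) and Cho and Kasa (2015) study specification tests during self-referential learning. The steady states used here are special cases of those in Esponda and Pouzo (2016).

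It is known that firms which ignore their rivals can mistake correlated price movements for inelastic demand. See Cooper, Homem-de-Mello and Kleywegt (2015), Hansen, Misra and Pai (2021), Baek, Farias and Wu (2026), and Wu and Zeevi (2026). Janjgava and Slobodyan (2011) and Cho and Williams (2024) obtain collusive episodes from correlated movements in beliefs.

The closest result is by Light and Wang (2026). Their sellers run price experiments with an exogenous correlation structure and converge to a conjectural variations equilibrium whose conjectures are regression coefficients. Independent experiments lead to Nash equilibrium. Here nobody experiments. The correlation is determined jointly with the surviving models, and independent shocks do not restore Nash equilibrium. Our consistency condition also differs from that of Bresnahan (1981), which equates conjectures to the slopes of reaction functions.

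The local analysis draws on the stochastic approximation approach of Marcet and Sargent (1989). Logarithmic averages of squared errors are known to solve a Lyapunov equation at stable points (Pelletier, 1998). We prove the versions we need, since we can assume neither stability nor convergence. The convergence step adapts a telescoping argument from online learning (Azoury and Warmuth, 2001).

## 2 Motivating Example

Two firms with no costs set prices $a_1,a_2$ and sell
$$y_i=A-a_i+d\,a_j+\varepsilon_i,\qquad 0<d<1,$$
where the shocks are independent standard normals. Neither firm sees its rival's price. Each believes that $y_i=\omega-\beta a_i+\varepsilon_i$ for a fixed $\beta>0$. It estimates $\omega$ and charges its estimate divided by $2\beta$.

Every $\beta$ has an SCE, with price $A/(1+\beta-d)$. The true own-price slope $\beta=1$ gives the Bertrand price, and $\beta=1-d$ gives the cartel price. At its equilibrium, each model predicts the distribution of sales exactly.

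The approach to equilibrium tells the models apart. A good shock leads firm 1 to raise its price. This raises the sales of firm 2, which then raises its price too. The calculation in Section 5.2 shows that, in the long run, a regression of one price on the other has coefficient $d$. A regression of own sales on own price therefore has slope $-(1-d^2)$, and the Bayes factor favors whichever model is closer to that slope.

A firm with $\beta=1$ is right about what would happen if it alone changed its price, yet its model loses. Only $\beta=1-d^2$ survives. The resulting price, $A/(2-d-d^2)$, is the Cournot price of this market.

## 3 Framework

### 3.1 Basic Setup

**Objective Environment.** In periods $t=0,1,\dots$, each player $i\in\{1,\dots,n\}$ chooses $a_{i,t}$ from a compact interval $\mathcal A_i$ and observes
$$y_{i,t}=\mu_i(a_t)+\varepsilon_{i,t}.$$
The functions $\mu_i$ are $C^2$. The vectors $\varepsilon_t$ are independent $N(0,\Gamma)$, with outcomes scaled so that $\Gamma_{ii}=1$. The matrix $\Gamma$ may be singular. Player $i$ sees only her own actions and outcomes. Her expected payoff from action $a_i$ when her mean outcome is $y$ is $U_i(a_i,y)$, a $C^1$ function. Her payoff in the *true game* is $U_i(a_i,\mu_i(a))$.

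**Subjective Models.** A model for player $i$ is a pair $(g,k)$ of $C^2$ functions on $\mathcal A_i$ with $k>0$. It asserts that
$$y_{i,t}=g(a_{i,t})+k(a_{i,t})\,\omega+\varepsilon_{i,t}$$
for an unknown constant $\omega$ and independent standard normal noise. Each model comes with a prior $N(m_0,1/N_0)$. The profile of initial models is $\theta=(g_i,k_i)_{i\le n}$.

### 3.2 The Switchers' Problem

**Operating within a model.** The posterior at the start of period $t$ is $N(m_t,1/N_t)$. Writing $k_t=k(a_{i,t})$,
$$N_{t+1}=N_t+k_t^2,\qquad N_{t+1}m_{t+1}=N_tm_t+k_t\big(y_{i,t}-g(a_{i,t})\big).\tag{1}$$

**Assumption 1.** *When she uses her initial model, player $i$ plays $f_i(m_{i,t})$, where $f_i(m)$ maximizes $U_i(a,g_i(a)+k_i(a)m)$. The function $f_i$ is monotone and Lipschitz.*

Acting on the estimate is exactly myopic Bayesian optimization when payoffs are affine in the outcome. Behavior under other models is unrestricted.

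**Switching across models.** Each player has a finite menu consisting of her initial model and some competitors, and she updates all of them. Let $\ell_t$ be a model's marginal likelihood for her outcomes before period $t$, given her actions. Fix a threshold $\alpha\ge1$. If some model's likelihood exceeds $\alpha$ times that of her current model, she moves to a model with the highest likelihood. Otherwise she stays. We mark a competitor's objects with tildes and write $\lambda_t=\tilde\ell_t/\ell_t$ for its Bayes factor against the initial model.

### 3.3 Persistence and Robustness

**Definition 1.** The profile $\theta$ *persists* against given menus if, with positive probability, all players use their initial models from some period on.

**Definition 2.** The profile is *locally robust* at given priors if, for some $\epsilon>0$, it persists against all finite menus whose members satisfy
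$$\|\tilde g-g_i\|_{C^2}+\|\tilde k-k_i\|_{C^2}+|\tilde m_0-m_{i,0}|+|\tilde N_0-N_{i,0}|<\epsilon .$$

**Definition 3.** The profile is *globally robust* at given priors if it persists against all finite menus whose members satisfy
$$\tilde N_0/\tilde k(a)^2<\alpha^2N_{i,0}/k_i(a)^2\quad\text{for all }a\in\mathcal A_i .$$

Definition 3 allows any functional form and any prior mean. It requires that a competitor's prior standard deviation for the mean outcome exceed $1/\alpha$ times that of the initial model. For $\alpha>1$, global robustness implies local robustness.

### 3.4 Discussion of Assumptions

**Why restrict competitors' priors?** Ba's global robustness has no such restriction. With atomless priors one is needed, since a copy of the initial model wins if its prior is concentrated tightly enough at the limit belief.

**Why one parameter?** Every model here can match the true outcome distribution at any fixed action profile. No model can be refuted in a steady state, and all have the same dimension. Any selection must therefore come from the learning path. Marginal effects are revised by changing models.

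**Why do models omit the other players?** The players do not observe one another's actions. As in Ba (2025), a model is a stationary theory of how one's own action affects one's own outcome.

## 4 Main Results

### 4.1 Which Profiles Can Be Robust?

A *self-confirming equilibrium* of $\theta$ is a pair $(a^*,\omega^*)$ such that, for every $i$,
$$a_i^*=f_i(\omega_i^*),\qquad \mu_i(a^*)=G_i(a_i^*),\qquad\text{where }G_i=g_i+k_i\omega_i^* .$$
Player $i$'s *conjecture* is her perceived marginal effect $b_i=G_i'(a_i^*)$. Her *sensitivity* $s_i=f_i'(\omega_i^*)/k_i(a_i^*)$ is the response of her action to her estimate, with the estimate measured in units of the outcome. Define
$$R_{ij}=\partial_j\mu_i(a^*)\,s_j-\mathbf 1_{\{i=j\}}b_is_i,\qquad B=R-\tfrac12 I .$$
A matrix is *stable* if all its eigenvalues have negative real parts.

**Assumption 2.** *(i) The profile $\theta$ has finitely many SCEs. At each of them:*

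*(ii) every $f_i$ is $C^2$ near $\omega_i^*$, and $s_i\neq0$;*

*(iii) no left eigenvector $v$ of $B$ whose eigenvalue has nonnegative real part satisfies $\Gamma v=0$.*

Part (ii) implies that equilibrium actions are interior. Part (iii) holds automatically when $\Gamma$ is nonsingular.

**Definition 4.** An SCE has *consistent conjectures*, or is *consistent*, if a positive semidefinite matrix $\Sigma$ with unit diagonal solves
$$B\Sigma+\Sigma B^\top+\Gamma=0.\tag{2}$$

The following lemma explains the name.

**Lemma 1.** *Consider an SCE satisfying Assumption 2(ii)–(iii). Equation (2) has a positive semidefinite solution if and only if $B$ is stable. In that case the solution is unique, $\Sigma_{ii}>0$, and*
$$(R\Sigma)_{ii}=\tfrac12(\Sigma_{ii}-1)=s_i\Sigma_{ii}(b_i^\circ-b_i),\qquad b_i^\circ:=\sum_j\partial_j\mu_i(a^*)\frac{s_j\Sigma_{ij}}{s_i\Sigma_{ii}} .\tag{3}$$
*Hence the SCE is consistent if and only if $B$ is stable and $b_i=b_i^\circ$ for all $i$.*

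The matrix $\Sigma$ is the long-run covariance of the estimation errors, measured in outcome units and scaled by $\sqrt t$. So $s_j\Sigma_{ij}/(s_i\Sigma_{ii})$ is the coefficient from regressing $j$'s action on $i$'s action. It plays the role of a conjectural variation, and $b_i^\circ$ is the implied slope of $i$'s outcome. The equivalent condition $\Sigma_{ii}=1$ says that her estimate is exactly as volatile as her own model predicts.

**Theorem 1.** *Suppose $\alpha>1$ and Assumptions 1 and 2 hold. The following are equivalent.*

*(i) The profile $\theta$ is globally robust at some priors.*

*(ii) The profile $\theta$ is locally robust at some priors.*

*(iii) The profile $\theta$ has an SCE with consistent conjectures.*

Condition (iii) does not involve the threshold, the priors or the competitors. It adds one equation per player to self-confirmation, and that equation restricts beliefs about actions that are not played in the limit.

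**Remark 1.** With one player, consistency means $b_1=\mu_1'(a^*)$. Take the artist in Section 2 of Ba (2025), with standard normal noise, normal priors, and effort chosen from $[0.1,3]$. The overconfident and the underconfident model each have a unique SCE, and each gets the marginal effect wrong there. Neither is robust.

### 4.2 When Are Profiles Robust?

The *$\eta$-tilts* of player $i$'s model are the two models $\big(g_i(a)\pm\eta\,a\,k_i(a),\,k_i(a)\big)$, with the same prior as her initial model. They say that her action matters slightly more, or slightly less, than she thought.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\alpha>1$ and let $(a^*,\omega^*)$ be a consistent SCE. Then $\theta$ is globally robust at all priors with means $\omega^*$. If $\Gamma$ is nonsingular, $\theta$ is also locally robust at all priors.*

*(ii) There is $\eta_0>0$ with the following property. Suppose every menu contains the $\eta$-tilts, for some $\eta\in(0,\eta_0)$. Then, for all priors and all $\alpha\ge1$, almost surely on the event that all players eventually use $\theta$ forever, their actions converge to those of a consistent SCE.*

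Theorem 1 follows at once. Part (i) needs Assumption 2(ii)–(iii) only at the equilibrium in question, and does not need Assumption 2(i). Part (ii) does not use the fact that the players start with $\theta$, so it applies to any profile on which they might settle.

The main difficulty in part (ii) is that none of a player's models need be correct, because her environment is changed by the others' learning. The usual martingale comparison with a true model is unavailable. We use a pathwise inequality instead. If her action varies too much, one of the tilts must fit better, whatever generates her data. Keeping her model thus forces convergence at nearly the rate $t^{-1/2}$. That rate yields (2), and a second comparison with the tilts yields $b_i=b_i^\circ$.

In part (i), all Bayes factors must stay below $\alpha$ together, even when $\alpha$ is close to one and the menus are large. A union bound would not suffice. We use paths on which shocks are small for a long time. Along them no competitor gains much, and every competitor with a different conjecture falls far behind.

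The next result gives the speed of selection. A competitor's conjecture $\tilde b$ is the slope at $a_i^*$ of its prediction, taken at the parameter value that matches $\mu_i(a^*)$.

**Theorem 3.** *Suppose Assumption 1 holds and all players always use $\theta$. Consider an SCE that satisfies Assumption 2(ii) and has $B$ stable. For any competitor of player $i$, almost surely on the event that the estimates converge to $\omega^*$,*
$$\lim_{t\to\infty}\frac{\log\lambda_t}{\log t}=\frac{s_i^2\Sigma_{ii}}{2}\Big[(b_i-b_i^\circ)^2-(\tilde b-b_i^\circ)^2\Big].$$
*This event has positive probability when the prior means are $\omega^*$.*

By (3), the largest exponent that a competitor can achieve is $(\Sigma_{ii}-1)^2/(8\Sigma_{ii})$. Selection can be slow. For the Bertrand firms of Section 2, this exponent is $1/96$ when $d=0.5$ and about $0.43$ when $d=0.9$.

### 4.3 What Do Robust Profiles Play?

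At an interior SCE, each player's first-order condition is
$$\partial_aU_i+b_i\,\partial_yU_i=0.\tag{4}$$
If $\partial_yU_i\ne0$ for all $i$, Nash play requires $b_i=\partial_i\mu_i(a^*)$, that is, $R_{ii}=0$.

**Proposition 1.** *Let $n\ge2$. Consider an SCE satisfying Assumption 2(ii)–(iii) at which $a^*$ is a Nash equilibrium of the true game and every $\partial_yU_i$ is nonzero.*

*(i) For each $\Gamma$, the SCE is consistent only if the off-diagonal entries of $R$ lie in a set of Lebesgue measure zero.*

*(ii) If $\Gamma$ and $R$ have nonnegative entries and $R\ne0$, the SCE is not consistent.*

Part (ii) covers price competition with substitutes and nonnegatively correlated shocks, whenever prices increase with estimated demand. In such markets no choice of functional forms makes a regular interior Nash equilibrium consistent.

The next result shows that consistency can be met in a broad class of games, while self-confirmation alone excludes no interior outcome.

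**Proposition 2.** *Let $\mathcal A_i\subset(0,\infty)$ and $U_i=a_iy-c_i(a_i)$, with $c_i$ of class $C^2$. Fix sensitivities $s_1,\dots,s_n>0$.*

*(i) Every interior action profile is played in an SCE, with these sensitivities, of some profile of models.*

*(ii) Suppose $\Gamma$ is nonsingular and $\alpha>1$. Suppose that for every correlation matrix $\Sigma$, every $i$ and every $a_{-i}$, the expression*
$$\pi_i(a,\Sigma)=\mu_i(a)-c_i'(a_i)+a_i\sum_j\partial_j\mu_i(a)\,\frac{s_j}{s_i}\Sigma_{ij}$$
*is positive at the lower endpoint of $\mathcal A_i$ and negative at the upper endpoint. Then some profile of models has a consistent SCE with these sensitivities, and is globally robust at some priors.*

## 5 Applications

### 5.1 Public Signals and Efficiency

Suppose all players observe the same outcome $y=\mu(a)+\varepsilon$, such as a market price or a team's output. Then $\Gamma=\mathbf 1\mathbf 1^\top$. Let $p_i=-b_is_i$. According to player $i$'s model, this is the fraction of a rise in the estimated outcome that her own response offsets.

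**Proposition 3.** *With a public signal, consider an SCE that satisfies Assumption 2(ii) and has $p_i<1/2$ for all $i$. Then Assumption 2(iii) holds there.*

*(i) The SCE is consistent if and only if $p_i=-\sum_j\partial_j\mu(a^*)s_j$ for every $i$.*

*(ii) If it is consistent and $b_i\,\partial_i\mu(a^*)>0$ for all $i$, then*
$$\sum_i\frac{\partial_i\mu(a^*)}{b_i}=1.\tag{5}$$

*(iii) Suppose in addition that $\mu$ is concave, that $\partial_yU_i>0$ for all $i$, and that for each $i$ either $U_i$ is quasiconcave or $G_i$ is convex. Then $a^*$ is Pareto efficient in the true game.*

Equation (5) is the Lindahl–Samuelson condition. Each player acts as if she faced a personal price $1/b_i$ for the common outcome, and the shares $\partial_i\mu/b_i$ add up to one. The reason is that consistency forces all estimates to move in lockstep, so each player credits her own action with the effect of everybody's. She behaves like the Kantian optimizer of Roemer (2010), although she is selfish and unaware of the others. No symmetry is assumed.

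For example, let the price be $A-\beta\sum_ja_j+\varepsilon$ with $A,\beta>0$. Firm $i$ has cost $c_ia_i^2/2$ with $c_i>0$, and chooses from $[0,\bar a]$ with $\bar a>A/\min_jc_j$. Its model is $y=\omega-\beta_ia_i+\varepsilon$ with $\beta_i>0$.

The unique SCE is interior and satisfies $(\beta_i+c_i)a_i^*=\mu(a^*)$. Also $p_i=\beta_i/(2\beta_i+c_i)<1/2$. Consistency requires that $\beta_i/c_i$ be the same for all firms and that $\sum_i\beta/\beta_i=1$. So for $\alpha>1$ exactly one profile of slopes is robust for some priors:
$$\beta_i=\beta\,c_i\sum_j\frac1{c_j}.$$
Substituting gives $\mu(a^*)-\beta\sum_ja_j^*=c_ia_i^*$ for every $i$. The firms maximize joint profit, and they divide production as a multi-plant monopolist would.

### 5.2 Prices and Quantities

Now let $n\ge2$, $U_i=a_iy_i$, and
$$y=A\mathbf 1-Ma+\varepsilon,\qquad M=\varphi I-\chi\mathbf 1\mathbf 1^\top\ \text{positive definite},\qquad A>0.$$
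All pairs of shocks have correlation $\gamma\in[0,1)$. Actions lie in $[0,\bar a]$, where $\bar a$ exceeds $A\sqrt n$ divided by the smallest eigenvalue of $M$. With $\chi>0$, actions are prices of substitutes and outcomes are sales. With $\chi<0$, actions are quantities and outcomes are prices. Firm $i$ uses the model $y_i=\omega-\beta_ia_i+\varepsilon_i$ with $\beta_i>0$.

**Proposition 4.** *Let $\alpha>1$. This profile is locally robust at some priors if and only if, for every $i$,*
$$\frac1{\beta_i}=(M^{-1}\Gamma)_{11}=(1-\gamma)(M^{-1})_{11}+\frac{\gamma}{\varphi-n\chi}.\tag{6}$$
*In that case it is locally robust at all priors, and globally robust at priors centered at its equilibrium beliefs.*

The equilibrium condition is $y_i=\beta_ia_i$. When $\gamma=0$, it becomes $a_i=(M^{-1})_{11}y_i$. This is the Nash condition of the dual game, in which firms choose $y_i$ instead of $a_i$ (Singh and Vives, 1984). So with independent shocks, price setters reach the Cournot outcome and quantity setters reach the Bertrand outcome. As $\gamma\to1$, the outcome approaches joint profit maximization in both cases.

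When all slopes equal some $\beta$, the solution of (2) is $\Sigma=\beta M^{-1}\Gamma$. In Section 2 this gives $\Sigma_{12}/\Sigma_{11}=d$, as claimed there.

## 6 Concluding Remarks

With finitely many actions, a model can outlast its competitors by being right at one action. In the games studied here it must also be right about how the outcome varies with one's own action along the learning path. That variation includes the other players' learning, so the surviving models are generally wrong about unilateral deviations. Their errors can be computed from primitives, and they depend on the structure of the shocks as well as on payoffs.

Two questions remain open. One is whether switchers who start from an arbitrary profile settle on a consistent one or can cycle forever. The other is how far the characterization extends beyond normal-linear models with scalar actions.

## A Auxiliary Definitions and Results

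Unless indicated otherwise, sums over $\tau$ run over $0\le\tau<t$. We write $L_t=\log(e+t)$. The letter $C$ denotes a constant that may change from line to line.

### A.1 Likelihoods and Local Coordinates

For any model and history, dropping the player index, define
$$Q_t(\omega)=N_0(\omega-m_0)^2+\sum_\tau\big(y_\tau-g(a_\tau)-k_\tau\omega\big)^2 .$$
Completing the square gives $Q_t(\omega)=\min Q_t+N_t(\omega-m_t)^2$. Gaussian integration then gives
$$-2\log\ell_t=t\log2\pi+\log(N_t/N_0)+\min Q_t.\tag{7}$$

Fix an SCE satisfying Assumption 2(ii). Change the parameter of each model of player $i$ affinely, so that $k(a_i^*)=1$ and the value $\omega=0$ predicts $\mu_i(a^*)$ at $a_i^*$. Likelihoods are unchanged, and each precision is divided by the old value of $k(a_i^*)^2$. In these coordinates $g_i=G_i$, $f_i(0)=a_i^*$ and $f_i'(0)=s_i$. Let $x_t\in\mathbb R^n$ collect the posterior means of the initial models, and put $X_t=\sum_\tau x_\tau x_\tau^\top$.

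For a competitor of player $i$, with posterior mean $\tilde x_t$, set
$$r_\tau=y_{i,\tau}-G_i(a_{i,\tau}),\qquad h_\tau=\tilde g(a_{i,\tau})-G_i(a_{i,\tau}),\qquad\zeta=(\tilde b-b_i)s_i .$$
Evaluating $Q_t$ and $\tilde Q_t$ at zero in (7) gives the exact formula
$$2\log\lambda_t=\log\frac{\tilde N_0N_t}{N_0\tilde N_t}+\sum_\tau(2h_\tau r_\tau-h_\tau^2)-\big[N_tx_{i,t}^2-N_0x_{i,0}^2\big]+\big[\tilde N_t\tilde x_t^2-\tilde N_0\tilde x_0^2\big].\tag{8}$$

In any period in which all players use $\theta$,
$$r_t=(Rx_t)_i+\varepsilon_{i,t}+O(|x_t|^2),\qquad h_t=\zeta x_{i,t}+O(|x_t|^2),\qquad k_t,\ \tilde k_t=1+O(|x_t|).\tag{9}$$
Near zero this is Taylor's theorem. The bounds hold for all $x_t$, because $r_t-\varepsilon_{i,t}$, $h_t$, $k_t$ and $\tilde k_t$ are bounded. The same reasoning gives $|r_t-\varepsilon_{i,t}|\le C|x_t|$.

Let $D_t$ be the diagonal matrix with entries $(t+1)k_{i,t}/N_{i,t+1}$. It is bounded, and it is known before $\varepsilon_t$ is drawn. Put $\xi_t=D_t\varepsilon_t$ and
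$$e_t=|x_t|+\frac{1+\sum_\tau|x_\tau|}{t+1}.$$
By (1), $x_{i,t+1}-x_{i,t}=k_{i,t}(r_t-k_{i,t}x_{i,t})/N_{i,t+1}$. Together with (9), this gives
$$(t+1)x_{t+1}=tx_t+Rx_t+\rho_t+\xi_t,\qquad|D_t-I|\le Ce_t,\qquad|\rho_t|\le Ce_t|x_t|.\tag{10}$$
If other models are used in finitely many periods, (10) holds in all later periods with a constant that depends on the path.

Finally, let $\Delta_t=(t+1)(x_{t+1}-x_t)=(R-I)x_t+\rho_t+\xi_t$. Expanding the square gives
$$(t+1)x_{t+1}x_{t+1}^\top-tx_tx_t^\top=Bx_tx_t^\top+x_tx_t^\top B^\top+(\rho_t+\xi_t)x_t^\top+x_t(\rho_t+\xi_t)^\top+\frac{\Delta_t\Delta_t^\top}{t+1}.\tag{11}$$

### A.2 Useful Lemmas

**Lemma 2.** *Let $M_t$ be a sum of increments that are conditionally normal with mean zero, and let $V_t$ be the sum of their conditional variances. For every $v>0$, the probability that*
$$|M_t|\le K\sqrt{v+V_t}\,\big[\log(e+V_t/v)\big]^{1/8}\quad\text{for all }t$$
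*is at least $1-q(K)$, where $q$ is a universal function and $q(K)\to0$ as $K\to\infty$.*

*Proof.* For each real $u$, the process $\exp(uM_t-u^2V_t/2)$ is a nonnegative martingale. By Ville's inequality, the probability that $|M_t|\ge z$ and $V_t\le w$ for some $t$ is at most $2e^{-z^2/(2w)}$.

On the set where $2^j\le1+V_t/v<2^{j+1}$, we have $\log(e+V_t/v)\ge(j+1)/4$. Take $w=2^{j+1}v$ and $z=K(2^jv)^{1/2}((j+1)/4)^{1/8}$. Summing over $j\ge0$ gives the claim with
$$q(K)=2\sum_j\exp\big[-K^2((j+1)/4)^{1/4}/4\big].\qquad\square$$

For $\delta\in(0,1)$ and an integer $T\ge1$, let $\sigma_t=\delta$ if $t<T$ and $\sigma_t=1$ otherwise. Let $\mathbb P_{\delta,T}$ be the law under which the shocks are independent $N(0,\sigma_t^2\Gamma)$. It has the same null sets as the true law, since it only rescales finitely many shocks. Put
$$v_t=\sum_\tau\frac{\sigma_\tau^2}{\tau+1},\qquad\kappa=\delta+T^{-1/4}.$$

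**Lemma 3.** *Fix an SCE satisfying Assumption 2(ii) with $B$ stable, and fix finitely many competitors. Suppose all players always use $\theta$. For a competitor of player $i$, let $J=2\zeta(R\Sigma)_{ii}-\zeta^2\Sigma_{ii}$.*

*(a) There is a constant $C$, independent of $\delta$ and $T$, with the following property. If $\kappa$ is small enough and $|x_0|\le\delta$, then with $\mathbb P_{\delta,T}$-probability at least $1/2$, for all $t$ and all competitors,*
$$|x_t|\le C\sigma_tL_t^{1/8}(t+1)^{-1/2},\tag{12}$$
$$2\log\lambda_t\le\log\max\{1,\tilde N_0/N_0\}+Jv_t+C|\zeta|\sigma_t^2L_t^{3/4}+C\kappa.\tag{13}$$
*The constants are uniform over competitors' prior means in a bounded set.*

*(b) Under the true law and any priors, almost surely on $\{x_t\to0\}$, we have $2\log\lambda_t=J\log t+O(L_t^{3/4})$.*

*Proof.* We prove (a) first. No constant below depends on $\delta$ or $T$.

**Step 1: the noise.** Let $Z_t=\sum_\tau(\varepsilon_\tau\varepsilon_\tau^\top-\sigma_\tau^2\Gamma)/(\tau+1)$. For $K$ large, independently of $\delta$ and $T$, the following hold together with probability at least $1/2$:

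- $|\varepsilon_t|\le K\sigma_t(t+1)^{1/8}$ for all $t$, by a union bound.
- $|Z_t|\le K\sigma_t^2$ for all $t$, by Kolmogorov's inequality, applied once to $t<T$ and once to all $t$.
- The bound of Lemma 2, with each $v\in\{1,\delta^2,\delta^4,\kappa^2\}$, for every entry of the finitely many martingales used below.

We work on this event. Let $W_t=\sum_\tau\xi_\tau$. Using $v=\delta^2$ for $t<T$ and $v=1$ afterwards,
$$|W_t|\le C\sigma_t(t+1)^{1/2}L_t^{1/8}.$$

**Step 2: the estimates.** Since $B$ is stable, there are $c\in(0,1/4)$ and an inner product in which $\langle x,Rx\rangle\le(\frac12-3c)\|x\|^2$. So $\|I+R/t\|\le1+(\frac12-2c)/t$ for large $t$.

By (10), there is $\bar e>0$ such that $\|\rho_t\|\le c\|x_t\|$ whenever $e_t\le\bar e$. Fix $t_0\ge\max\{1/(4c),3/\bar e\}$, large enough for the matrix bound to hold from $t_0$ on. Take $T>t_0$. For $t\le t_0$, the inequality $|x_{t+1}|\le C(|x_t|+|\varepsilon_t|)$ gives $|x_t|\le C\delta$.

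Put $Y_t=tx_t-W_t$. If $t\ge t_0$ and $e_t\le\bar e$, then (10) gives
$$\|Y_{t+1}\|\le\Big(1+\frac{1/2-c}{t}\Big)\|Y_t\|+C\sigma_tL_t^{1/8}t^{-1/2}.$$
For $t\ge1/(4c)$ we have $\sqrt{t+1}\ge\sqrt t\,(1+(1-c)/(2t))$. Hence the bound $\|Y_t\|\le C_1\sigma_tL_t^{1/8}\sqrt t$ passes from $t$ to $t+1$, provided $C_1\ge2C/c$. Choose $C_1$ so that it also holds at $t_0$.

This bound implies (12) at $t$. If (12) holds up to $t$, then $|x_\tau|\le C\kappa$ for all $\tau\le t$. For small $\kappa$ this gives $e_t\le\bar e$, so the induction continues. This proves (12).

We record some consequences. For each fixed $p$,
$$\sigma_tL_t^p(t+1)^{-1/2}\le C\kappa,\qquad e_t\le CL_t^{1/8}(t+1)^{-1/2},$$
$$\sum_\tau|x_\tau|\le C\sigma_t(t+1)^{1/2}L_t^{1/8},\qquad\sum_\tau|x_\tau|^2\le C\sigma_t^2L_t^{5/4},\qquad\sum_\tau|x_\tau|^3\le C\kappa .$$
Now consider a martingale $\sum_\tau H_\tau\varepsilon_{j,\tau}$, with $H_\tau$ known before $\varepsilon_\tau$ is drawn.

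- If $|H_\tau|\le C|x_\tau|$, then $V_t\le C\sigma_t^4L_t^{5/4}$. Lemma 2, with $v=\delta^4$ or $v=1$, shows that the martingale is $O(\sigma_t^2L_t^{3/4})$.
- If $|H_\tau|\le C|x_\tau|^2$, then $V_t\le C\kappa^2$. Lemma 2 with $v=\kappa^2$ shows that it is $O(\kappa)$.

**Step 3: second moments.** Sum (11) over $\tau<t$. The left side is $O(\sigma_t^2L_t^{1/4})$. The terms in $\rho_\tau$ sum to $O(\sigma_t^2)$, and the terms $\xi_\tau x_\tau^\top$ sum to $O(\sigma_t^2L_t^{3/4})$. For the last term,
$$|\Delta_\tau-\varepsilon_\tau|\le C(|x_\tau|+e_\tau|\varepsilon_\tau|)\le C\sigma_\tau L_\tau^{1/8}(\tau+1)^{-3/8}.$$
Therefore $\sum_\tau\Delta_\tau\Delta_\tau^\top/(\tau+1)=v_t\Gamma+Z_t+O(\sigma_t^2)$. The map $X\mapsto BX+XB^\top$ is invertible because $B$ is stable. It follows that
$$X_t=v_t\Sigma+O(\sigma_t^2L_t^{3/4}).$$

**Step 4: the Bayes factor.** We bound the terms of (8). Since $N_t=(N_0+t)(1+O(\kappa))$, and likewise for $\tilde N_t$, the first term is at most $\log\max\{1,\tilde N_0/N_0\}+C\kappa$.

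By (9), the second term equals
$$2\zeta(RX_t)_{ii}-\zeta^2(X_t)_{ii}+2\sum_\tau h_\tau\varepsilon_{i,\tau}+O\Big(\sum_\tau|x_\tau|^3\Big).\tag{14}$$
Split $h_\tau$ into $\zeta x_{i,\tau}$ and a remainder of order $|x_\tau|^2$. Steps 2 and 3 show that (14) equals $Jv_t+O(|\zeta|\sigma_t^2L_t^{3/4})+O(\kappa)$.

For the two brackets, let
$$S_t=\sum_\tau k_\tau r_\tau=N_tx_{i,t}-N_0x_{i,0},\qquad\tilde S_t=\sum_\tau\tilde k_\tau(r_\tau-h_\tau)=\tilde N_t\tilde x_t-\tilde N_0\tilde x_0 .$$
By (9) and Step 2,
$$\tilde S_t-S_t=O\big(|\zeta|\sigma_t(t+1)^{1/2}L_t^{1/8}\big)+O\big(\sigma_t^2L_t^{5/4}\big).$$
Thus $S_t$ and $\tilde S_t$ are both $O(\sigma_t(t+1)^{1/2}L_t^{1/8})$. Since $|x_0|\le\delta$, the first bracket equals $S_t^2/N_t+O(\kappa)$. The second equals
$$\frac{\tilde S_t^2}{\tilde N_t}+\frac{2\tilde N_0\tilde x_0\tilde S_t}{\tilde N_t}-\tilde N_0\tilde x_0^2\Big(1-\frac{\tilde N_0}{\tilde N_t}\Big)\le\frac{\tilde S_t^2}{\tilde N_t}+C\kappa .$$
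Finally, $|N_t-\tilde N_t|\le C(1+\sum_\tau|x_\tau|)$, so
$$\frac{\tilde S_t^2}{\tilde N_t}-\frac{S_t^2}{N_t}=\frac{(\tilde S_t-S_t)(\tilde S_t+S_t)}{\tilde N_t}+\frac{S_t^2(N_t-\tilde N_t)}{N_t\tilde N_t}=O(|\zeta|\sigma_t^2L_t^{1/4})+O(\kappa).$$
Adding the terms proves (13).

**Part (b).** Take $\sigma_t\equiv1$. The bounds of Step 1 hold almost surely for some finite $K$. On $\{x_t\to0\}$ we have $e_t\to0$, so the induction in Step 2 can start at a date that depends on the path. All later estimates then hold with $\kappa$ replaced by $1$ and with constants that depend on the path. The first term of (8) is bounded, both brackets are $O(L_t^{1/4})$, and (14) equals $J\log t+O(L_t^{3/4})$. $\square$

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Suppose $\Sigma\succeq0$ solves (2). Let $v^*B=zv^*$ with $v\neq0$, where $v^*$ is the conjugate transpose. Then
$$2\operatorname{Re}(z)\,v^*\Sigma v+v^*\Gamma v=0.$$
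If $\operatorname{Re}z\ge0$, this forces $\Gamma v=0$, contrary to Assumption 2(iii). So $B$ is stable.

Conversely, if $B$ is stable, the unique solution of (2) is
$$\Sigma=\int_0^\infty e^{Bu}\Gamma e^{B^\top u}\,du .$$
It is positive semidefinite, and $\Sigma_{ii}>0$ because $\Gamma_{ii}=1$. The first equality in (3) is the $i$th diagonal entry of (2). The second follows from the definition of $R$. $\square$

### B.2 Proof of Theorem 2

**Part (i).** By Lemma 1, $B$ is stable, $(R\Sigma)_{ii}=0$ and $\Sigma_{ii}=1$. So $J=-\zeta^2$ for every competitor.

Take prior means $\omega^*$, so that $x_0=0$, and take menus as in Definition 3. In local coordinates $\tilde N_0<\alpha^2N_0$. The first term on the right of (13) is thus strictly below $2\log\alpha$, with a common margin for the finitely many competitors.

The two middle terms of (13) vanish if $\zeta=0$. Otherwise, since $v_t\ge\delta^2\log(t+1)$, their sum is at most
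$$-\zeta^2\delta^2\log(t+1)+C|\zeta|\sigma_t^2L_t^{3/4}.$$
For $t<T$ this is at most $C'\delta^2$, with $C'$ independent of $\delta$ and $T$. For $t\ge T$ it is negative once $T$ is large, given $\delta$.

Choose $\delta$ small and then $T$ large. With $\mathbb P_{\delta,T}$-probability at least $1/2$, every Bayes factor stays below $\alpha$ in every period. This event also has positive probability under the true law. On it, switchers never switch, so their path is that of players who always use $\theta$. This proves global robustness. The argument works equally for any $|x_0|\le\delta$.

Now let $\Gamma$ be nonsingular and the priors arbitrary. The first actions are deterministic, so $x_1$ is an invertible affine function of $\varepsilon_0$. Let $\bar\varepsilon$ be the value at which $x_1=0$. By continuity there is $\epsilon>0$ such that every competitor within $\epsilon$ satisfies
$$\lambda_1\le\sqrt\alpha\quad\text{and}\quad\tilde N_1<\alpha N_1\qquad\text{whenever }|\varepsilon_0-\bar\varepsilon|\le1 .$$
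For such shocks, the competitors' posterior means lie in a bounded set.

Fix finite menus of these competitors. Apply the previous argument from period 1 on, with the posteriors as priors and with threshold $\sqrt\alpha$. It yields $\delta>0$ such that, whenever $|\varepsilon_0-\bar\varepsilon|\le1$ and $|x_1|\le\delta$, with positive probability $\lambda_t/\lambda_1\le\sqrt\alpha$ for all $t\geq1$ and all competitors. These conditions on $\varepsilon_0$ have positive probability. So $\theta$ is locally robust.

**Part (ii).** Fix $T$ and work on the event that all players use $\theta$ in every period $t\ge T$. On this event every Bayes factor is at most $\alpha$ after period $T$. Statements below hold almost surely on this event, and constants may depend on the path. Let $\Lambda$ be a common Lipschitz constant of the $f_i$, and take $\eta_0\le1/\Lambda$.

**Step 1: actions converge quickly.** Fix a player, drop her index, and use the original coordinates. We may assume that $f$ is nondecreasing. Otherwise, replace $a$ by $-a$ and use the other tilt.

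Let $w_\tau=k_\tau^2$ and $z_\tau=(y_\tau-g(a_\tau))/k_\tau$. Then
$$m_{\tau+1}=m_\tau+\frac{w_\tau(z_\tau-m_\tau)}{N_{\tau+1}}.$$
Lemma 2 gives $\sum_\tau k_\tau\varepsilon_\tau=o(t)$, so $m_t$ is bounded by (1). The series $\sum(\varepsilon_\tau^2-1)/(\tau+1)$ converges. Therefore
$$\sum_\tau\frac{w_\tau^2(z_\tau-m_\tau)^2}{N_{\tau+1}}\le C\sum_\tau\frac{1+\varepsilon_\tau^2}{\tau+1}=O(\log t).\tag{15}$$

Fix $t>T$ and put $E_t=\sum_\tau w_\tau(a_\tau-a_t)^2$. The upward tilt has the same precision $N_t$ as the initial model. Evaluating its $\tilde Q_t$ at $m_t-\eta a_t$ and using (7),
$$2\log\lambda_t\ge2\eta\sum_\tau w_\tau(a_\tau-a_t)(z_\tau-m_t)-\eta^2E_t-O(1).\tag{16}$$

Define $\Phi(m)=\int_{m_t}^m(f(u)-a_t)\,du$. For $\tau\geq T$ we have $\Phi'(m_\tau)=a_\tau-a_t$. Since $\Phi'$ is $\Lambda$-Lipschitz,
$$N_{\tau+1}\Phi(m_{\tau+1})-N_\tau\Phi(m_\tau)\le w_\tau\Phi(m_\tau)+w_\tau(a_\tau-a_t)(z_\tau-m_\tau)+\frac{\Lambda w_\tau^2(z_\tau-m_\tau)^2}{2N_{\tau+1}} .$$
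Sum over $T\le\tau<t$. The left side telescopes to $-N_T\Phi(m_T)$, which is bounded uniformly in $t$. Because $f$ is nondecreasing and $\Lambda$-Lipschitz,
$$(a_\tau-a_t)(m_\tau-m_t)-\Phi(m_\tau)=\int_{m_t}^{m_\tau}\big(f(m_\tau)-f(u)\big)\,du\ \ge\ \frac{(a_\tau-a_t)^2}{2\Lambda}.$$
The terms with $\tau<T$ are bounded. Combining these facts with (15),
$$\sum_\tau w_\tau(a_\tau-a_t)(z_\tau-m_t)\ge\frac{E_t}{2\Lambda}-O(\log t).$$
By (16),
$$2\log\alpha\ge\eta(1/\Lambda-\eta)E_t-O(\log t).$$
Hence $E_t=O(\log t)$.

For $t\le t'\le2t$, we have $t(a_t-a_{t'})^2\le C(E_t+E_{t'})=O(\log t)$. Summing over dyadic intervals shows that $a_t$ converges to some $a^*$, with $(a_t-a^*)^2=O(t^{-1}\log t)$. It follows that $\sum_\tau(a_\tau-a^*)^2=O(\log t)$.

This holds for every player. By (1),
$$m_{i,t}\to\frac{\mu_i(a^*)-g_i(a_i^*)}{k_i(a_i^*)} .$$
Since the $f_i$ are continuous, the limit is an SCE.

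**Step 2: the Lyapunov equation.** There are finitely many SCEs. Fix one, use its local coordinates, and restrict attention to the event that it is the limit. The SCE is nonrandom, so $x_t$ is adapted. Since $x_t\to0$ and every $s_i\ne0$, Step 1 gives $\sum_\tau|x_\tau|^2=O(\log t)$.

Sum (11) from $T$ to $t-1$. The terms in $\rho_\tau$ sum to $o(\log t)$ because $e_\tau\to0$. The martingale terms sum to $o(\log t)$ by Lemma 2. Also $|\Delta_\tau-\varepsilon_\tau|=o(1)(1+|\varepsilon_\tau|)$, so the last terms sum to $\Gamma\log t+o(\log t)$. Thus
$$tx_tx_t^\top=BX_t+X_tB^\top+\Gamma\log t+o(\log t).$$

Since $\sum_\tau|x_\tau|^2=O(\log t)$, we have $\liminf t|x_t|^2<\infty$. Choose a subsequence along which $t|x_t|^2$ is bounded and $X_t/\log t$ converges. The limit is a positive semidefinite solution of (2). By Lemma 1, $B$ is stable and the limit is the unique solution $\Sigma$.

**Step 3: consistency.** For the two tilts of player $i$, we have $\zeta=\pm\eta f_i'(\omega_i^*)$, with the derivative taken in the original coordinates. In (8), the first term is zero and the last bracket is bounded below. Along the subsequence, the first bracket is bounded. Expression (14) applies up to a bounded error from the first $T$ periods, and its last two terms are $o(\log t)$. So along the subsequence,
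$$2\log\lambda_t\ge\big[2\zeta(R\Sigma)_{ii}-\zeta^2\Sigma_{ii}+o(1)\big]\log t .$$

If the SCE is not consistent, then $(R\Sigma)_{ii}\ne0$ for some $i$. For all small $\eta$, the bracket has a positive limit for one of her two tilts. This contradicts $\lambda_t\le\alpha$.

Choose $\eta_0$ small enough for each of the finitely many inconsistent SCEs with stable $B$. This choice does not depend on the priors, on $\alpha$ or on $T$. Taking the union over $T$ completes the proof. $\square$

### B.3 Proofs of Theorems 1 and 3

In Theorem 1, (iii) implies (i) by Theorem 2(i), and (i) implies (ii) by definition. For small $\eta$, the tilts lie in any prescribed neighborhood of the initial models. So (ii) implies (iii) by Theorem 2(ii).

For Theorem 3, Lemma 3(b) gives the limit $J/2$. Identity (3) holds whenever $B$ is stable, so
$$J=s_i^2\Sigma_{ii}\big[2(\tilde b-b_i)(b_i^\circ-b_i)-(\tilde b-b_i)^2\big].$$
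This is twice the stated expression. The last claim follows from (12), since $\mathbb P_{\delta,T}$ and the true law have the same null sets. $\square$

### B.4 Proof of Proposition 1

Comparing (4) with the Nash first-order conditions shows that $R$ has zero diagonal.

(i) For stable $B$, Cramer's rule expresses $\Sigma_{11}$ as a fixed rational function of the off-diagonal entries of $R$. If $R_{12}=u$ is the only nonzero entry, then $B$ is stable and (2) gives
$$\Sigma_{11}=1+2u(\Gamma_{12}+u).$$
So the rational function is not identically one. Consistency therefore confines $R$ to the zero set of a nonzero polynomial.

(ii) Suppose the SCE is consistent. The off-diagonal entries of $B$ are nonnegative, so $e^{Bu}$ has nonnegative entries for $u\geq0$. Hence so does $\Sigma$. Choose $i\neq j$ with $R_{ij}>0$. By (2),
$$\Sigma_{ij}=\Gamma_{ij}+(R\Sigma)_{ij}+(R\Sigma)_{ji}\ge R_{ij}\Sigma_{jj}>0.$$
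Then $(R\Sigma)_{ii}\ge R_{ij}\Sigma_{ij}>0$, which contradicts (3). $\square$

### B.5 Proof of Proposition 2

(i) Take $k_i\equiv1$ and
$$g_i(a)=\frac{c_i(a)-a^2/(2s_i)+z_i}{a},$$
where $z_i$ is a constant. The perceived payoff at estimate $m$ is $am-a^2/(2s_i)+z_i$. So $f_i(m)$ is the projection of $s_im$ onto $\mathcal A_i$. Given an interior profile $a^*$, put $\omega_i^*=a_i^*/s_i$ and choose $z_i$ so that $g_i(a_i^*)+\omega_i^*=\mu_i(a^*)$. This is an SCE with sensitivities $s$.

(ii) For an action profile $a$ and a correlation matrix $\Sigma$, define $\hat R$ by
$$\hat R_{ij}=\partial_j\mu_i(a)s_j\quad(j\ne i),\qquad\hat R_{ii}=-\sum_{j\ne i}\hat R_{ij}\Sigma_{ij}.$$
Let $F=\hat R\Sigma+\Sigma\hat R^\top-\Sigma+\Gamma$. This matrix is symmetric and has zero diagonal.

The pairs $(a,\Sigma)$ form a compact convex set. Apply Brouwer's theorem to the map that sends $(a,\Sigma)$ to the projection of $(a+\pi,\Sigma+F)$ onto this set. At a fixed point,
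$$\pi\cdot(a'-a)\le0\quad\text{and}\quad\operatorname{tr}\big(F(\Sigma'-\Sigma)\big)\le0$$
for all feasible $a'$ and $\Sigma'$. The boundary conditions imply that $a$ is interior and $\pi=0$.

For every nonzero $v$ with $\Sigma v=0$, we have $v^\top Fv=v^\top\Gamma v>0$. So $\Sigma+uF$ is a correlation matrix for small $u>0$. Taking it as $\Sigma'$ gives $F=0$.

Construct the models of part (i) at this profile $a$. Condition (4) and $\pi=0$ give
$$b_i=\sum_j\partial_j\mu_i(a)\frac{s_j}{s_i}\Sigma_{ij},$$
so $R=\hat R$. Thus $\Sigma$ solves (2) and the SCE is consistent. Assumption 2(ii)–(iii) holds at this SCE, which is all that the proof of Theorem 2(i) uses. $\square$

### B.6 Proof of Proposition 3

Here $R=\operatorname{diag}(p)+\mathbf 1q^\top$, where $q_j=\partial_j\mu(a^*)s_j$. If $\Gamma v=0$, then $v^*\mathbf 1=0$, so $v^*B=v^*\operatorname{diag}(p_i-\frac12)$. If $v$ is a left eigenvector, its eigenvalue is therefore some $p_i-\frac12<0$. This verifies Assumption 2(iii).

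(i) The stated condition is $R\mathbf 1=0$. If it holds, $\Sigma=\mathbf 1\mathbf 1^\top$ solves (2).

Conversely, let a correlation matrix $\Sigma$ solve (2). For $i\ne j$, let $v$ be the difference of the $i$th and $j$th unit vectors. Multiplying (2) by $v^\top$ on the left and $v$ on the right gives
$$(p_i+p_j-1)(1-\Sigma_{ij})=0.$$
Hence $\Sigma=\mathbf 1\mathbf 1^\top$. By (3), $(R\mathbf 1)_i=(R\Sigma)_{ii}=0$ for every $i$.

(ii) The common value $p$ of the $p_i$ is nonzero, and $s_j=-p/b_j$. Substituting into $p=-\sum_j\partial_j\mu(a^*)s_j$ gives (5).

(iii) The argument is the first welfare theorem for Lindahl equilibrium (Foley, 1970). Let $y^*=\mu(a^*)$. We claim that $U_i(a_i,y)\ge U_i(a_i^*,y^*)$ implies
$$y-y^*\ge b_i(a_i-a_i^*).$$
If $U_i$ is quasiconcave, this follows from (4) and $\partial_yU_i>0$. If $G_i$ is convex, the optimality of $a_i^*$ gives $y\ge G_i(a_i)$, and $G_i$ lies above its tangent at $a_i^*$. By continuity of $U_i$, a strict gain in payoff gives a strict inequality.

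Suppose $a$ Pareto dominates $a^*$, and apply the claim with $y=\mu(a)$. Multiply the $i$th inequality by $\partial_i\mu(a^*)/b_i>0$ and sum over $i$. By (5),
$$\mu(a)-\mu(a^*)>\nabla\mu(a^*)\cdot(a-a^*).$$
This contradicts the concavity of $\mu$. $\square$

### B.7 Proof of Proposition 4

The policy $f_i(m)$ is the projection of $m/(2\beta_i)$ onto $[0,\bar a]$, so Assumption 1 holds. Let $H=M+\operatorname{diag}(\beta_i)$, which is positive definite. The SCE conditions are the first-order conditions for minimizing $\frac12a^\top Ha-A\mathbf 1^\top a$ over $[0,\bar a]^n$. So there is exactly one SCE.

The unconstrained minimizer satisfies $(\varphi+\beta_i)a_i=A+\chi\sum_ja_j$, so its entries have a common sign. Since $a^\top Ha=A\sum_ja_j$, they are positive, and $|a|<\bar a$. The SCE is therefore interior. As $\Gamma$ is nonsingular, Assumption 2 holds.

We have $s_i=1/(2\beta_i)$ and $B=-MS$, where $S=\operatorname{diag}(s_i)$. This matrix is stable, since $MS$ is similar to $S^{1/2}MS^{1/2}$. Equation (2) becomes
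$$MS\Sigma+\Sigma SM=\Gamma.\tag{17}$$
If all slopes equal $\beta$, then $\Sigma=\beta M^{-1}\Gamma$, because $M$ and $\Gamma$ commute. This matrix has unit diagonal exactly when (6) holds. By Theorems 1 and 2, it remains to show that consistency forces equal slopes.

Let $\Sigma$ be a correlation matrix solving (17), and put $u=\Sigma s$. The diagonal entries of (17) give
$$\varphi s_i-\chi u_i=\tfrac12 .$$
The off-diagonal entries then give
$$\varphi(s_i+s_j)(1-\Sigma_{ij})=1-\gamma\qquad(i\ne j).\tag{18}$$
Use (18) to eliminate $\Sigma$ from $u_i$. It follows that the function
$$\Psi(z)=\varphi z+\frac{\chi(1-\gamma)}{\varphi}\sum_l\frac{s_l}{z+s_l}$$
takes the same value at every $s_i$.

If $\chi\le0$, then $\Psi$ is strictly increasing on $(0,\infty)$, so the $s_i$ are equal.

If $\chi>0$, then $\Psi$ is strictly convex, so the $s_i$ take at most two values. Suppose $s_i\ne s_j$. Every $s_l$ equals one of these two numbers, so
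$$\frac{s_l}{(s_i+s_l)(s_j+s_l)}=\frac1{2(s_i+s_j)} .$$
The equation $\Psi(s_i)=\Psi(s_j)$ then reads
$$\varphi^2=\frac{n\chi(1-\gamma)}{2(s_i+s_j)} .$$
Positive definiteness of $M$ gives $n\chi<\varphi$, so $\varphi(s_i+s_j)<(1-\gamma)/2$. By (18), $\Sigma_{ij}<-1$. This is impossible for a correlation matrix. $\square$
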